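\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{Finite containment patterns of ellipsoids characterize spectrahedral cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lim--Sepulchre--Ye distance between positive definite matrices of different dimensions vanishes exactly when one centered ellipsoid lies in another. We show that the finite subsets of a finite-dimensional vector space ordered by a proper cone can all be represented in this way, with matrices of dimensions at most $n$, if and only if the cone is defined by an $n\times n$ linear matrix inequality. Consequently, if every finite set of positive definite matrices in a linear space can be mapped to dimension $n$ with some finite distortion of this distance, then a single linear map does so for all of them.
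\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The cone $\mathbb{S}^n_{++}$ of real symmetric or complex Hermitian positive definite matrices carries a Riemannian distance $\delta_2$, and it parameterizes the $n$-dimensional ellipsoids $\mathcal{E}_A=\{x : x^*Ax\le 1\}$. Lim, Sepulchre, and Ye \cite{LSY} combined these two facts to compare matrices of \emph{different} dimensions. For $A\in\mathbb{S}^m_{++}$ and $B\in\mathbb{S}^n_{++}$ with $m\le n$, they showed that the distance from $\mathcal{E}_A$ to the $m$-dimensional ellipsoids inside $\mathcal{E}_B$, and the distance from $\mathcal{E}_B$ to the $n$-dimensional ellipsoids around $\mathcal{E}_A$, are both equal to\footnote{The formula is displayed with $\min$ in the 2018 preprint of \cite{LSY}. The proofs there yield $\max$.}
\begin{equation}\label{eq:delta}
\delta_2^+(A,B)=\Bigl[\sum\nolimits_{j=1}^m\max\{0,\log\lambda_j(A^{-1}B_{11})\}^2\Bigr]^{1/2},
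\end{equation}
where $B_{11}$ is the leading $m\times m$ block of $B$. In particular, $\delta_2^+(A,B)=0$ if and only if $\mathcal{E}_A\subseteq\mathcal{E}_B$.

Once matrices of all dimensions can be compared, one may ask which dimension a family of them really needs. Suppose our data are finitely many covariance matrices from a linear model, say diagonal, banded, or Toeplitz matrices. We may replace them by smaller matrices in any way we like, and we only insist that $\delta_2^+$ vanish on the same pairs as before. Any map of finite multiplicative distortion meets this requirement. How small can the new matrices be in the worst case?

We will answer this question for every linear model, and more generally for every finite-dimensional space ordered by a proper cone. The answer is that the nonlinear freedom gains nothing:
\begin{quote}
\emph{Let $C\subseteq\mathbb{R}^d$ be a proper cone. Every finite subset of $\mathbb{R}^d$, ordered by $C$, is the containment pattern of a family of centered ellipsoids of dimensions at most $n$ if and only if $C=\{x : x_1A_1+\dots+x_dA_d\succeq0\}$ for some Hermitian $n\times n$ matrices $A_1,\dots,A_d$.}
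\end{quote}
Such a cone is called \emph{spectrahedral of size $n$}. These are the feasible cones of semidefinite programming, and the result says that both being spectrahedral and the least possible size are properties of finite posets. For example, the containment patterns of finitely many translated and dilated copies of a convex body $K$ need real ellipsoids of:
\begin{enumerate}[\upshape (i)]
\item dimension exactly $k$, if $K$ is a polytope with $k$ facets;
\item dimension exactly the degree of the boundary curve, if $K$ is a planar spectrahedron;
\item unbounded dimension, if $K=\{x\in\mathbb{R}^2 : x_1^4+x_2^4\le1\}$.
\end{enumerate}

The closest earlier work concerns containment of Euclidean balls, which for disks in the plane is the same order as that on real $2\times2$ matrices. Felsner, Fishburn, and Trotter \cite{FFT} settled a question from 1984 by finding a finite subset of $\mathbb{R}^3$, ordered coordinatewise, that is not represented by disks, or indeed by balls of any dimension. Their theorem for disks is the real case $C=\mathbb{R}^3_+$, $n=2$ of ours. Brightwell and Winkler \cite{BW} separated balls of different dimensions by finite posets, and Meyer \cite{Meyer} recently showed that the Boolean lattice on six atoms is not represented by balls. Alon and Scheinerman \cite{AS} obtain lower bounds for general shapes by counting degrees of freedom. Such a count does not distinguish the planar examples above, all of which have three parameters.

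There is also a long line of rigidity theorems for order embeddings defined on \emph{open} sets, from Zeeman's theorem on Minkowski space \cite{Zeeman} to the work of Mori and \v{S}emrl \cite{MS} and \v{S}emrl \cite{Semrl} on maps between matrices of the same size. Our maps are defined on finite sets and the two cones are unrelated. The result is thus closer in spirit to Ribe's theorem \cite{Ribe} and Bourgain's discretization theorem \cite{Bourgain}, which recover linear maps between normed spaces from nonlinear ones. The difficulty is that an order embedding obeys no Lipschitz bound: its increments may grow arbitrarily fast on some vectors while decaying arbitrarily fast on others. Lemma~\ref{lem:chains} is our substitute for such a bound.

\subsection*{Notations and terminologies}

We fix $\mathbb{F}=\mathbb{R}$ or $\mathbb{C}$ and write $\mathbb{S}^n$, $\mathbb{S}^n_+$, $\mathbb{S}^n_{++}$ for the Hermitian, positive semidefinite, and positive definite $n\times n$ matrices over $\mathbb{F}$. As usual, $A\preceq B$ means $B-A\in\mathbb{S}^n_+$ and $A\prec B$ means $B-A\in\mathbb{S}^n_{++}$. Linear subspaces of $\mathbb{S}^n$ and linear maps into it are over $\mathbb{R}$. For $m\le n$ we regard $\mathbb{F}^m$ as the span of the first $m$ coordinate vectors of $\mathbb{F}^n$. We set $\delta_2^+(A,B)=\infty$ when $A$ has larger dimension than $B$.

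A convex cone $C\subseteq\mathbb{R}^d$ is \emph{proper} if it is closed, has nonempty interior, and contains no line. It defines a partial order, with $x\le_Cy$ if $y-x\in C$. It is \emph{homogeneous} if its linear automorphisms act transitively on its interior. An \emph{embedding} of one poset in another is a map $f$ such that $x\le y$ if and only if $f(x)\le f(y)$.

\section{Cones, invariant measures, and infinitesimals}\label{sec:prelim}

We collect here the three standard tools used in the proof. A boundary point of a convex set is \emph{smooth} if it lies on only one supporting hyperplane. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at smooth points \cite[Theorem~18.8]{Rock}. We need this in the following form.

\begin{proposition}[Separation at smooth points]\label{prop:smooth}
Let $C\subseteq\mathbb{R}^d$ be a proper cone, $d\ge2$, and $z\notin C$. There are a nonzero $u\in C$ and a unit vector $w$ such that $\langle w,\cdot\rangle\ge0$ on $C$, $\langle w,u\rangle=0$, $\langle w,z\rangle<0$, and
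\begin{equation}\label{eq:smooth}
\langle w,x\rangle>0\quad\Longrightarrow\quad x+\rho u\in C\ \text{ for all large }\rho.
\end{equation}
\end{proposition}
\begin{proof}
Take a smooth point $u$ whose inner normal $w$ is negative on $z$. It is nonzero since $C$ is proper and $d\ge2$. The dual of the convex cone $C+\mathbb{R}u$ is the ray through $w$. Hence $C+\mathbb{R}u$ is dense in the half-space $\langle w,\cdot\rangle\ge0$ and contains its interior.
\end{proof}

The next result holds for all countable amenable groups \cite[Chapter~8]{EW}.

\begin{theorem}[Invariant measures]\label{thm:amenable}
A countable solvable group acting by homeomorphisms on a nonempty compact metrizable space preserves a Borel probability measure. Every such measure is an average of ergodic ones.
\end{theorem}

Lastly, let ${}^*\mathbb{R}$ be the field of hyperreals, i.e., real sequences modulo a nonprincipal ultrafilter \cite{Gold}. Linear algebra in a fixed dimension, including the spectral and min-max theorems, holds over ${}^*\mathbb{R}$ and ${}^*\mathbb{C}$. A hyperreal is \emph{finite} if its absolute value is less than some ordinary integer. It then differs by an infinitesimal from a unique real number, its \emph{standard part} $\st$. For a matrix $X$ with finite entries, $\overline{X}$ will denote its entrywise standard part.

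Let $X\succeq0$ and $E\succ0$ be hyperreal matrices. We write $X\lesssim E$ if $X\preceq cE$ for some ordinary integer $c$. We say that $X\ll E$ \emph{on a subspace} if $v^*Xv/v^*Ev$ is infinitesimal for all nonzero $v$ in it. Set
\[
\nu(X,E)\coloneqq\#\{\text{infinitesimal eigenvalues of }E^{-1}X\},\qquad \tau(X,E)\coloneqq\st\tr(E^{-1}X),
\]
the latter only for $X\preceq E$. By the min-max theorem, $\nu(X,E)$ is the largest dimension of a subspace on which $X\ll E$. To \emph{normalize by $E$} is to apply to all matrices a congruence taking $E$ to $I$. This changes neither $\nu$ nor $\tau$, and afterwards $\nu(X,E)=\dim\ker\overline{X}$ whenever $X\lesssim E$. Since $F^{-1}-I\succeq I-F$ for $F\succ0$, we also have
\begin{equation}\label{eq:trace}
0\le\tr\bigl(\overline{X}(I-\overline{F})\bigr)\le\tau(X,F)-\tau(X,I)\qquad\text{if } 0\preceq X\preceq F\preceq I,\ F\succ0.
\end{equation}

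\section{Containment patterns of ellipsoids of different dimensions}\label{sec:patterns}

The object we study is the zero pattern of the distance \eqref{eq:delta} on a finite family of matrices.

\begin{definition}
A finite poset $X$ is an \emph{$n$-dimensional containment pattern} if there are positive definite matrices $A_x$, $x\in X$, each of dimension at most $n$, such that
\[
x\le y\qquad\text{if and only if}\qquad\delta_2^+(A_x,A_y)=0,
\]
i.e., if and only if $\mathcal{E}_{A_x}\subseteq\mathcal{E}_{A_y}$.
\end{definition}

Although the dimensions may vary with $x$, all such patterns live in a single vector space.

\begin{lemma}\label{lem:pattern}
A finite poset is an $n$-dimensional containment pattern if and only if it embeds in $(\mathbb{S}^n,\preceq)$.
\end{lemma}
\begin{proof}
The support function of $\mathcal{E}_A\subseteq\mathbb{F}^n$ is $v\mapsto(v^*(A^{-1}\oplus0)v)^{1/2}$. So $\mathcal{E}_A\subseteq\mathcal{E}_B$ if and only if $A^{-1}\oplus0\preceq B^{-1}\oplus0$. Conversely, given an embedding $f$ in $\mathbb{S}^n$, take $A_x=(cI+f(x))^{-1}$ with $c$ large.
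\end{proof}

It costs nothing to assume that all strict relations are positive definite.

\begin{lemma}\label{lem:strict}
Let $\mathcal{L}\subseteq\mathbb{S}^n$ be a linear subspace containing some $A_0\succ0$. If a finite poset embeds in $(\mathcal{L},\preceq)$, then it has an embedding $f$ in $\mathcal{L}$ with $f(x)\prec f(y)$ whenever $x<y$.
\end{lemma}
\begin{proof}
Add $\varepsilon\cdot\#\{y : y<x\}\cdot A_0$ to the image of $x$. As $\not\preceq$ is an open condition, the result is an embedding for small $\varepsilon>0$.
\end{proof}

\section{Linearization of containment patterns}\label{sec:main}

If $C$ is spectrahedral of size $n$, then Lemma~\ref{lem:pattern} shows that all its finite suborders are $n$-dimensional containment patterns. Our main result is the converse. Note that it assumes no compatibility between the matrices chosen for different finite sets.

\begin{theorem}\label{thm:main}
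Let $C\subseteq\mathbb{R}^d$ be a proper cone and $n$ a positive integer. The following are equivalent:
\begin{enumerate}[\upshape (i)]
\item every finite subset of $(\mathbb{R}^d,\le_C)$ is an $n$-dimensional containment pattern;
\item there is a linear map $T:\mathbb{R}^d\to\mathbb{S}^n$ with $C=\{x : T(x)\succeq0\}$.
\end{enumerate}
In this case $T$ may be chosen positive definite on $\intr C$.
\end{theorem}

Since $\mathbb{S}^n_+$ is homogeneous, this follows from Lemma~\ref{lem:pattern} and the case $\mathcal{L}=\mathbb{S}^n$ of a more general statement, in which the target may be any spectrahedral cone.

\begin{theorem}\label{thm:general}
Let $C\subseteq\mathbb{R}^d$ be a proper cone and $\mathcal{L}\subseteq\mathbb{S}^n$ a linear subspace containing some $A_0\succ0$. The following are equivalent:
\begin{enumerate}[\upshape (i)]
\item\label{it:finite} every finite subset of $(\mathbb{R}^d,\le_C)$ embeds in $(\mathcal{L},\preceq)$;
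\item\label{it:linear} for all finite sets $Y\subseteq\intr C$ and $Z\subseteq\mathbb{R}^d\setminus C$, there is a linear map $T:\mathbb{R}^d\to\mathcal{L}$ with $T(y)\succ0$ for $y\in Y$ and $T(z)\not\succeq0$ for $z\in Z$.
\end{enumerate}
If they hold and $\mathcal{L}\cap\mathbb{S}^n_+$ is a homogeneous cone in $\mathcal{L}$, then $C=\{x : T(x)\succeq0\}$ for a single linear map $T:\mathbb{R}^d\to\mathcal{L}$ that is positive definite on $\intr C$.
\end{theorem}

The proof occupies Section~\ref{sec:proof}. It uses compactness, and it gives no bound on the size of the finite obstruction when (i) fails. Before turning to it we draw some consequences, starting with the question in Section~\ref{sec:intro}.

\begin{corollary}[Dimension reduction]\label{cor:reduction}
Let $\mathcal{V}\subseteq\mathbb{S}^m$ be a linear subspace with $\mathcal{V}_{++}\coloneqq\mathcal{V}\cap\mathbb{S}^m_{++}$ nonempty. Suppose that every finite subset of $\mathcal{V}_{++}$ admits a map $f$ to positive definite matrices of dimensions at most $n$ such that $\delta_2^+(f(A),f(B))=0$ if and only if $\delta_2^+(A,B)=0$. Then there is a linear map $T:\mathcal{V}\to\mathbb{S}^n$, positive definite on $\mathcal{V}_{++}$, with
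\[
m^{-1/2}\,\delta_2^+(A,B)\le\delta_2^+\bigl(T(A),T(B)\bigr)\le n^{1/2}\,\delta_2^+(A,B)\qquad\text{for all }A,B\in\mathcal{V}_{++}.
\]
\end{corollary}
\begin{proof}
Let $C=\mathcal{V}\cap\mathbb{S}^m_+$ and $A_0\in\mathcal{V}_{++}$. For large $c$, the map $x\mapsto cA_0-x$ takes a given finite subset of $\mathcal{V}$ into $\mathcal{V}_{++}$ and turns $\le_C$ into the vanishing of $\delta_2^+$. So Theorem~\ref{thm:main} applies. The resulting $T$ preserves $\lambda_{\max}(A^{-1}B)=\min\{\lambda : \lambda A-B\in C\}$. In dimension $m$, the distance \eqref{eq:delta} lies between $\max\{0,\log\lambda_{\max}\}$ and $\sqrt m$ times this number, and likewise in dimension $n$.
\end{proof}

If $T$ is as in Theorem~\ref{thm:main} and is positive definite on $\intr C$, then $\det T$ is a nonzero polynomial of degree $n$ vanishing on $\partial C$. Hence $n$ is at least the degree of the algebraic boundary of $C$. For instance, some finite set of diagonal matrices in $\mathbb{S}^m_{++}$ admits no map to lower dimensions with finite distortion of $\delta_2^+$.

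Next let $K\subseteq\mathbb{R}^p$ be a convex body, i.e., a compact convex set with nonempty interior. Its \emph{homothets} are the sets $rK-x$ with $r>0$ and $x\in\mathbb{R}^p$. Comparing support functions shows that containment of homothets is the order on pairs $(r,x)$ given by the proper cone
\[
C_K\coloneqq\{(r,x) : r\ge0,\ x\in rK\}.
\]
Every finite subset of $\mathbb{R}^{1+p}$ has a translate in $\{r>0\}$. Also, homogenizing a linear matrix inequality for the convex body $K$ gives one for $C_K$. Theorem~\ref{thm:main} therefore takes the following form.

\begin{corollary}[Convex bodies]\label{cor:bodies}
Let $K\subseteq\mathbb{R}^p$ be a convex body. Every finite family of homothets of $K$, ordered by inclusion, is an $n$-dimensional containment pattern if and only if $K=\{x : A_0+x_1A_1+\dots+x_pA_p\succeq0\}$ for some $A_0,\dots,A_p\in\mathbb{S}^n$.
\end{corollary}

Every lower bound on the size of a linear matrix inequality for $K$ thus has a finite combinatorial witness. Take $\mathbb{F}=\mathbb{R}$. For a polytope with $k$ facets the least size is $k$, by the degree bound and a diagonal representation. For a planar spectrahedron it is the degree of the boundary, whereas $x_1^4+x_2^4\le1$ has no representation at all; both facts are due to Helton and Vinnikov \cite{HV}. This gives the three examples in Section~\ref{sec:intro}. For the unit ball in $\mathbb{R}^p$, Kummer \cite{Kummer} showed that the least size is at least $p/2$, and is $p$ when $p=2^k+1$.

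We may also let balls do the representing.

\begin{corollary}[Euclidean balls]\label{cor:balls}
Fix a positive integer $m$ and a convex body $K\subseteq\mathbb{R}^p$. Every finite family of homothets of $K$ has the same inclusions as some family of balls in $\mathbb{R}^m$ if and only if $p\le m$ and $K$ is an affine image of a ball.
\end{corollary}
\begin{proof}
Let $\mathcal{L}$ consist of the real matrices $\begin{bsmallmatrix}r&x^*\\x&rI_m\end{bsmallmatrix}$. Its positive semidefinite elements form the Lorentz cone $\{r\ge|x|\}$, which is homogeneous. If all the families are represented by balls, Theorem~\ref{thm:general} gives a map $T$, injective because $C_K$ contains no line. It identifies $C_K$ with a section of the Lorentz cone through an interior point. Such a section is a Lorentz cone of dimension at most $m+1$, and the assertion on $K$ follows. The converse is clear.
\end{proof}

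\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

For $d=1$ we may take $T(x)=\pm xA_0$, so let $d\ge2$. Fix a rational point $e\in\intr C$. Until the last two paragraphs of the proof we assume \eqref{it:finite} and fix $Y$ and $Z=\{z_j\}$ as in \eqref{it:linear}. Let $u_j$ and $w_j$ be given by Proposition~\ref{prop:smooth} for $z_j$, and set $e_j\coloneqq e/\langle w_j,e\rangle$.

We will obtain $T$ as the first moment, over a ball, of an embedding $A$ of a fine lattice. For each $j$ we need a vector $v$ such that $v^*A(x)v$ essentially depends only on $\langle w_j,x\rangle$. To find it we trap the ball between two chains in the direction $e_j$, displaced far along $-u_j$ and $u_j$, and look for a vector on which their images nearly agree.

\begin{definition}\label{def:wide}
Fix rationals $a<b$, a nonempty finite set $S\subseteq(a,b)\cap\mathbb{Q}$, and a positive integer $\kappa$. A pair $P\preceq Q$ of nondecreasing matrix-valued functions is \emph{wide} if
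\[
P(b)-Q(a)\preceq\kappa\sum\nolimits_{s\in S}\bigl(Q(s)-P(s)\bigr).
\]
\end{definition}

Observe that if $P\preceq P'\preceq Q'\preceq Q$ and $(P',Q')$ is wide, then so is $(P,Q)$. Sections~\ref{sec:random} and \ref{sec:chains} produce an embedding in which none of the relevant pairs is wide, for any prescribed $a,b,S,\kappa$. Sections~\ref{sec:ball} and \ref{sec:T} choose these parameters and construct $T$.

\subsection{Randomizing the embedding}\label{sec:random}

In \cite{FFT}, Ramsey's theorem is used to make an embedding uniform on a subgrid. That would destroy the linear structure we want to recover. We instead pass to an invariant random limit, as in Furstenberg's correspondence principle \cite{Furst}.

Let $\Lambda$ be the $\mathbb{Q}$-span of $\mathbb{Q}^d$ and the $e_j$, let $H\subseteq\mathbb{R}^d$ be the group generated by the $u_j$, and let $\Gamma\coloneqq\Lambda\times H$. Define
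\[
(x,u)\le(x',u')\qquad\text{if}\qquad x+\rho u\le_Cx'+\rho u'\ \text{ for all large }\rho.
\]
The set of $\rho$ for which the last inequality holds is an interval. So on any finite subset of $\Gamma$, the map $(x,u)\mapsto x+\rho u$ is injective and an embedding in $(\mathbb{R}^d,\le_C)$ once $\rho$ is large. Thus $\Gamma$ is a countable poset whose finite subsets embed in $\mathcal{L}$. Since $C$ is a cone, the order is preserved by the countable solvable group $G$ of maps
\[
(x,u)\mapsto(\alpha x+x_0,\,u+u_0),\qquad\alpha\in\mathbb{Q}_{>0},\quad(x_0,u_0)\in\Gamma.
\]

Consider families $(A(\gamma))_{\gamma\in\Gamma}$ of matrices in $\mathcal{L}$. By a \emph{condition} we mean a set of families defined by a finite Boolean combination of polynomial inequalities, with rational coefficients, in the real and imaginary parts of the entries. The conditions form a countable Boolean algebra. Let $\Omega$ be the space of its ultrafilters that contain all the conditions
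\begin{equation}\label{eq:embed}
A(\gamma)\prec A(\gamma')\quad\text{for }\gamma<\gamma',\qquad\qquad A(\gamma)\not\preceq A(\gamma')\quad\text{for }\gamma\not\le\gamma'.
\end{equation}
It is compact and metrizable in the Stone topology, and nonempty by Lemma~\ref{lem:strict}. The group $G$ acts on it by permuting the variables. By Theorem~\ref{thm:amenable}, we may fix a $G$-invariant probability measure on $\Omega$.

Each $\omega\in\Omega$ is realized by a family of hyperreal matrices: list the conditions in $\omega$ and take a sequence of families whose $i$th term satisfies the first $i$ of them. We denote this family by $A$ again, and regard it as a random hyperreal solution of \eqref{eq:embed}. The relation $\lesssim$ and the numbers $\nu$ and $\tau$, applied to rational linear combinations of the $A(\gamma)$, are determined by countably many conditions. So they are independent of the realization and Borel measurable in $\omega$. The same is true of wideness, which is a single condition.

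\subsection{Comparing three chains}\label{sec:chains}

Fix $j$ and integers $l_1<l_2<l_3$. For $s\in\mathbb{Q}$, set
\[
P(s)=A(se_j,l_1u_j),\qquad M(s)=A(se_j,l_2u_j),\qquad Q(s)=A(se_j,l_3u_j).
\]
All arguments of these functions will be rational. By \eqref{eq:embed} they are strictly increasing, and since $\langle w_j,u_j\rangle=0$,
\begin{equation}\label{eq:wall}
P(s)\prec M(s)\prec Q(s),\qquad\qquad P(t)\not\preceq Q(s)\quad\text{for }s<t.
\end{equation}
The maps $(x,u)\mapsto(\alpha x+\beta e_j,u)$ with $\alpha\in\mathbb{Q}_{>0}$, $\beta\in\mathbb{Q}$ form a subgroup $G_j\subseteq G$, which acts on the three chains by the substitutions $s\mapsto\alpha s+\beta$.

\begin{lemma}[Three chains]\label{lem:chains}
For any $G_j$-invariant probability measure on $\Omega$, the probability that $(P,M)$ and $(M,Q)$ are both wide is zero.
\end{lemma}

By Theorem~\ref{thm:amenable}, it suffices to prove this for $G_j$-ergodic measures, and we assume ergodicity until the end of its proof. We will repeatedly use the following fact:
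\begin{equation}\label{eq:law}
\text{bounded random variables $\xi\le\xi'$ with the same law are equal almost surely.}
\end{equation}
We also need a simple form of the Mautner phenomenon. Call a bounded real random function $\xi(s)$, $s\in\mathbb{Q}$, \emph{equivariant} if $G_j$ acts on it by the same substitutions as on the chains.

\begin{lemma}\label{lem:mixing}
If $\xi$ and $\zeta$ are equivariant, then $\xi(s)$ and $\zeta(t)$ are independent for $s\ne t$. A random subset of $\mathbb{Q}$ with equivariant indicator is almost surely empty or almost surely dense.
\end{lemma}
\begin{proof}
The expectation $c=\mathbb{E}[\zeta(s)\zeta(t)]$ is the same for all $s\ne t$. Let $\zeta_F$ be the average of $\zeta$ over a finite set $F$. Then $\mathbb{E}[\zeta_F\zeta_{F'}]\to c$ as $|F|,|F'|\to\infty$, so $\zeta_F$ converges in $L^2$ as $|F|\to\infty$. The limit is $G_j$-invariant, hence equal to the constant $\mathbb{E}\zeta(0)$. Taking $F$ inside a given interval proves the second assertion. Next, $\mathbb{E}[\xi(s)\zeta(t)]$ is constant for $t$ on either side of $s$. Averaging over $t$ on that side shows that it equals $\mathbb{E}\xi(0)\,\mathbb{E}\zeta(0)$. The same applies to bounded measurable functions of $\xi$ and $\zeta$, which gives independence.
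\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
For $r<t$ put
\[
D(s)=Q(s)-P(s),\qquad E(r,t)=Q(t)-P(r),\qquad J(r,t)=\sum\nolimits_{X\in\{P,M,Q\}}\bigl(X(t)-X(r)\bigr).
\]
These are positive definite, and for $r<s<t$,
\begin{equation}\label{eq:EJ}
E(r,t)=\bigl[P(s)-P(r)\bigr]+D(s)+\bigl[Q(t)-Q(s)\bigr]\preceq D(s)+J(r,t)\preceq4E(r,t).
\end{equation}
Below, `by symmetry' refers to replacing $P(s),M(s),Q(s)$ by $-Q(-s),-M(-s),-P(-s)$.

\smallskip
\emph{Step 1: Points of rapid growth or decay.} Call $t$ an \emph{upper point} if $M(t')-M(r)\not\lesssim Q(t)-M(r)$ for all $r<t<t'$. Call it a \emph{lower point} if $M(r)-M(t')\not\lesssim M(r)-P(t)$ for all $t'<t<r$.

Suppose $(M,Q)$ is wide and $\max S<t<b$. Since $Q(s)-M(s)\preceq Q(t)-M(a)$ for $s\in S\cup\{a\}$, we get $M(b)-M(a)\lesssim Q(t)-M(a)$. So there is no upper point in $(\max S,b)$. By symmetry, if $(P,M)$ is wide, there is no lower point in $(a,\min S)$. By Lemma~\ref{lem:mixing}, we are done unless almost surely there are no upper points and no lower points. We assume this from now on.

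The event that $M(t')-M(r)\lesssim Q(t)-M(r)$ for some $r<t$ grows as $t'\downarrow t$, and its probability tends to one. By dilation about $t$, this probability does not depend on $t'>t$, so it equals one. Adding $M(r)-P(r)$ to both sides, we find that almost surely
\begin{equation}\label{eq:tame}
\text{for all $t<t'$ there is $r<t$ with}\quad M(t')-P(r)\lesssim E(r,t).
\end{equation}
The symmetric statement also holds. We will show that $(P,Q)$ is almost surely not wide. This suffices, as it is wide whenever $(P,M)$ is. From here on we discard countably many null sets without comment.

\smallskip
\emph{Step 2: The gap $D(s)$ is a constant projection.} We first claim that for $r<s<t$,
\begin{equation}\label{eq:small}
\tau\bigl(J(s-\eta,s+\eta),J(r,t)\bigr)\to0\qquad\text{as }\eta\downarrow0.
\end{equation}
Choose $c>0$ with $[s-2c,s+2c]\subseteq[r,t]$ and cut $[-c,c]$ into $q$ equal intervals $[r_i,t_i]$. The numbers $\tau(J(r_i,t_i),J(-c,c))$ add up to $n$, so one of them has expectation at most $n/q$. The translation that centers this interval at $s$ takes $[-c,c]$ into $[r,t]$. Hence the left side of \eqref{eq:small} has expectation at most $n/q$ for $\eta=c/q$. As it is monotone in $\eta$, the claim follows.

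Now consider $\tau(D(s),D(s)+J(r,t))$. If we shrink $[r,t]$ to $[r',t']$ by a dilation about $s$, this number does not decrease and its law is unchanged. By \eqref{eq:law} it stays the same. Normalize by $D(s)+J(r,t)$ and apply \eqref{eq:trace} with $X=D(s)$ and $F=D(s)+J(r',t')$. We obtain
\[
\tr\Bigl(\overline{D(s)}\,\bigl(\overline{J(r,t)}-\overline{J(r',t')}\bigr)\Bigr)=0.
\]
Letting $[r',t']$ shrink to $s$ and using \eqref{eq:small} gives $\overline{D(s)}\,\overline{J(r,t)}=0$. These two matrices add up to $I$, so they are complementary orthogonal projections. In view of \eqref{eq:EJ},
\begin{equation}\label{eq:k}
k\coloneqq\nu\bigl(J(r,t),E(r,t)\bigr)=n-\nu\bigl(D(s),E(r,t)\bigr)=\tau\bigl(D(s),D(s)+J(r,t)\bigr).
\end{equation}
The last expression shows that $k$ is monotone in the interval $[r,t]$ and unchanged by dilation about an interior point. So $k$ is the same for any two nested intervals, and hence for all intervals. By ergodicity it is a deterministic integer.

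Normalize instead by $E(a,b)$, and for $a<s<b$ let
\[
\Pi_-(s)\coloneqq\overline{P(s)-P(a)},\qquad\Pi_+(s)\coloneqq\overline{Q(b)-Q(s)}.
\]
Both vanish on the $k$-dimensional space $\ker\overline{J(a,b)}$, so by \eqref{eq:EJ}, $\overline{D(s)}$ is the identity there. By \eqref{eq:k} it has rank $k$. Writing $\Pi$ for the orthogonal projection onto $\ker\overline{J(a,b)}$, we conclude that
\begin{equation}\label{eq:proj}
\overline{D(s)}=\Pi,\qquad\Pi_-(s)+\Pi+\Pi_+(s)=I\qquad\text{for }a<s<b.
\end{equation}

\smallskip
\emph{Step 3: Counting dimensions for a wide pair.} Define equivariant functions
\[
h(t)\coloneqq\min_{r,s\,:\,r<s<t}\nu\bigl(E(r,s),E(r,t)\bigr),\qquad g(r)\coloneqq\min_{s,t\,:\,r<s<t}\nu\bigl(E(s,t),E(r,t)\bigr).
\]
Note that $\nu(E(r,s),E(r,t))=\nu(E(r,s),Q(t)-Q(s))$ is nondecreasing in $r$ and nonincreasing in $s$. Its limit as $s\uparrow t$ is therefore monotone in $r$, and its law does not depend on $r$. By \eqref{eq:law}, we may fix any $r<t$ in the definition of $h(t)$ and minimize over $s$ alone. By symmetry we may fix any $t>r$ in the definition of $g(r)$. We claim that
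\begin{equation}\label{eq:full}
g(a)+h(b)+k=n\qquad\text{if $(P,Q)$ is wide.}
\end{equation}

We keep the normalization by $E(a,b)$. For $a<s<s'<b$ we have $P(s')-P(s)\preceq P(b)-Q(a)+D(s)$. If $(P,Q)$ is wide, \eqref{eq:proj} shows that the positive semidefinite matrix $\Pi_-(s')-\Pi_-(s)$ is dominated both by a multiple of $\Pi$ and by $I-\Pi$, so it vanishes. Hence $\Pi_-$ and $\Pi_+$ are constant on $(a,b)$.

The random variable $\psi(t)\coloneqq\lim_{s\downarrow a}\tau(P(s)-P(a),E(a,t))$ is monotone in $t>a$, and its law does not depend on $t$. By \eqref{eq:law} it is constant in $t$. For a wide pair, apply \eqref{eq:trace} with $X=P(s)-P(a)$ and $F=E(a,t)$, where $a<s<t<b$, and let $s\downarrow a$. This gives
\[
0\le\tr(\Pi_-\Pi_+)\le\psi(t)-\psi(b)=0.
\]
So $\Pi_-,\Pi,\Pi_+$ are mutually orthogonal projections with sum $I$. Since $\overline{E(a,s)}=I-\Pi_+$ and $\overline{E(s,b)}=I-\Pi_-$, we have $h(b)=\rank\Pi_+$ and $g(a)=\rank\Pi_-$. This proves \eqref{eq:full}.

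\smallskip
\emph{Step 4: One dimension is always missing.} We claim that
\begin{equation}\label{eq:missing}
h(s)+g(t)+k<n\qquad\text{for }s<t.
\end{equation}
Choose $s'<s$ and $t'>t$, and set
\[
U=Q(s)-M(s),\qquad V=M(t)-P(t),\qquad N=M(t)-M(s),\qquad W=U+V,
\]
so that $Q(s)-P(t)=W-N$. We will find three subspaces on which $N\ll W$.

By \eqref{eq:tame} there is $r<s'$ with $M(t)-P(r)\lesssim E(r,s')$. By the definition of $h$, there is a subspace $\mathcal{H}$ of dimension $h(s)$ on which $E(r,s')\ll E(r,s)$, and hence also $M(t)-P(r)\ll E(r,s)$. Since $E(r,s)\preceq U+[M(t)-P(r)]$, we have $v^*E(r,s)v\le2v^*Wv$ for $v\in\mathcal{H}$. Each of the following matrices is dominated by $E(r,s')$ or by $M(t)-P(r)$, so
\begin{equation}\label{eq:H}
V,\quad N,\quad Q(s')-M(s'),\quad M(s)-M(s')\quad\ll\ W\qquad\text{on }\mathcal{H}.
\end{equation}
By symmetry there is a subspace $\mathcal{G}$ of dimension $g(t)$ with
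\begin{equation}\label{eq:G}
U,\quad N,\quad M(t')-P(t'),\quad M(t')-M(t)\quad\ll\ W\qquad\text{on }\mathcal{G}.
\end{equation}
By \eqref{eq:k} there is a subspace $\mathcal{K}$ of dimension $k$ on which $J(s',t')\ll E(s',t')$. As
\[
E(s',t')=\bigl[Q(t')-Q(s)\bigr]+(W-N)+\bigl[P(t)-P(s')\bigr]\preceq J(s',t')+W,
\]
we get
\begin{equation}\label{eq:K}
N\preceq J(s',t')\ll W\qquad\text{on }\mathcal{K}.
\end{equation}

Let $v$ and $v'$ lie in two different ones of these subspaces, with $v^*Wv=v'^*Wv'=1$. We show that $v^*Wv'$ is infinitesimal. By Cauchy--Schwarz, $v^*Xv'$ is infinitesimal whenever the form $X\succeq0$ is finite on both vectors and infinitesimal on one. For $\mathcal{H}$ and $\mathcal{G}$, apply this to $U$ and $V$. For $v\in\mathcal{H}$ and $v'\in\mathcal{K}$, use
\[
W+\bigl[M(s)-M(s')\bigr]=V+\bigl[Q(s')-M(s')\bigr]+\bigl[Q(s)-Q(s')\bigr].
\]
The bracket on the left is infinitesimal on both vectors, so the three positive definite terms on the right are finite on both. The first two are infinitesimal on $v$ by \eqref{eq:H}, and the third is infinitesimal on $v'$ by \eqref{eq:K}. The case of $\mathcal{G}$ and $\mathcal{K}$ follows from \eqref{eq:G} by symmetry.

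If \eqref{eq:missing} failed, we could pick $n$ vectors from $W$-orthonormal bases of $\mathcal{H}$, $\mathcal{G}$, and $\mathcal{K}$. Their Gram matrix for $W$ would have standard part $I$, and their Gram matrix for $N$ would have standard part $0$. They would then form a basis in which $Q(s)-P(t)=W-N$ is positive definite, contradicting \eqref{eq:wall}.

\smallskip
In \eqref{eq:full} the function $g$ is evaluated to the left of $h$, and in \eqref{eq:missing} to the right. By Lemma~\ref{lem:mixing}, however, $(h(b),g(a))$ and $(h(s),g(t))$ have the same law, and $k$ is deterministic. So $g(a)+h(b)+k<n$ almost surely, and by \eqref{eq:full} the pair $(P,Q)$ is almost surely not wide.
\end{proof}

We may now return to ordinary matrices.

\begin{lemma}\label{lem:finite}
Let $a,b,S,\kappa$ be as in Definition~\ref{def:wide} and let $X\subseteq\mathbb{Q}^d$ be finite. There are matrices $A(x),P_j(s),Q_j(s)\in\mathcal{L}$, for $x\in X$, $s\in S\cup\{a,b\}$, and all $j$, such that:
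\begin{enumerate}[\upshape (i)]
\item $A(x)\preceq A(x')$ whenever $x\le_Cx'$;
\item $P_j(s)\preceq A(x)$ if $s<\langle w_j,x\rangle$, and $A(x)\preceq Q_j(s)$ if $\langle w_j,x\rangle<s$;
\item $P_j\preceq Q_j$ are nondecreasing and the pair $(P_j,Q_j)$ is not wide.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the $G$-invariant measure on $\Omega$. For fixed $j$, let $\Omega_l$ be the event that the chains $s\mapsto A(se_j,lu_j)$ and $s\mapsto A(se_j,(l+2)u_j)$ form a wide pair. For $l'\ge l+2$, take $(l_1,l_2,l_3)=(l,l+2,l'+2)$. On $\Omega_l\cap\Omega_{l'}$ both $(P,M)$ and $(M,Q)$ are wide, so this event is null by Lemma~\ref{lem:chains}. The events $\Omega_{-1},\Omega_1,\Omega_3,\dots$ are thus almost disjoint, and they have the same probability by translation along $u_j$. Hence they are null.

Choose $\omega$ outside $\Omega_{-1}$ for every $j$. The hyperreal matrices $A(x,0)$, $A(se_j,-u_j)$, and $A(se_j,u_j)$ then satisfy (i)--(iii), where (ii) comes from \eqref{eq:smooth} and \eqref{eq:embed}. These requirements are finitely many conditions in the ultrafilter $\omega$, so some family of ordinary matrices in $\mathcal{L}$ satisfies them too.
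\end{proof}

\subsection{Averaging over a ball}\label{sec:ball}

Let $\mathbb{B}$ be the closed unit ball of $\mathbb{R}^d$. A pair that is not wide gives us no control on the size of a function near the two poles $\pm w_j$. The next lemma shows that none is needed, because there the position vector already points in almost the right direction.

\begin{lemma}\label{lem:ball}
For every $\varepsilon>0$ there are $\eta\in(0,1)$ and $a,b,S,\kappa$ as in Definition~\ref{def:wide}, depending only on $\varepsilon$ and $d$, with the following property. Let $w$ be a unit vector. Let $p\le q$ be nondecreasing real functions on $S\cup\{a,b\}$ with
\[
p(b)-q(a)>\kappa\sum\nolimits_{s\in S}\bigl(q(s)-p(s)\bigr).
\]
Let $f:\mathbb{B}\to\mathbb{R}$ be bounded and measurable, with $f(x)\ge p(s)$ if $\langle w,x\rangle\ge s+\eta$ and $f(x)\le q(s)$ if $\langle w,x\rangle\le s-\eta$. Then $\xi\coloneqq\int_{\mathbb{B}}f(x)\,x\,dx$ satisfies
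\[
\bigl|\xi-\langle w,\xi\rangle w\bigr|<\varepsilon\langle w,\xi\rangle.
\]
\end{lemma}
\begin{proof}
Write $x_1=\langle w,x\rangle$ and $x^\perp=x-x_1w$. Choose a rational $\beta\in(0,1/4)$ such that $|x^\perp|\le\varepsilon|x_1|/2$ for all $x\in\mathbb{B}$ with $|x_1|\ge1-3\beta$. For an integer $\kappa\ge2/\beta$, to be fixed later, set
\[
b=-a=1-\beta,\qquad\eta=(1-2\beta)/\kappa,\qquad S=\{s_i\coloneqq i\eta : i\in\mathbb{Z},\ |i|\le\kappa\}.
\]
Adding a constant to $p,q,f$ does not change $\xi$. After doing so and rescaling, we may assume that $p(0)=0$ and $p(b)-q(a)=1$. Then $q-p\le1/\kappa$ on $S$ and $p(s_\kappa)-p(s_{-\kappa})\le2$. Define
\[
f_0(x)=\begin{cases}
f(x)&\text{if }x_1\ge s_{\kappa-1},\\
p(s_i)&\text{if }s_i\le x_1<s_{i+1},\quad1-\kappa\le i\le\kappa-2,\\
f(x)-1/\kappa&\text{if }x_1<s_{1-\kappa}.
\end{cases}
\]
On the $i$th slab we have $p(s_{i-1})\le f\le q(s_{i+2})$, so $|f-f_0|\le p(s_{i+2})-p(s_{i-1})+1/\kappa$. These differences of $p$ add up to at most $6$, and each slab has thickness less than $1/\kappa$. Hence $\zeta\coloneqq\int_{\mathbb{B}}f_0(x)\,x\,dx$ satisfies $|\xi-\zeta|\le c_d/\kappa$, where $c_d$ depends only on $d$.

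On the upper cap $f\ge p(0)=0$, and on the lower cap $f\le q(0)\le1/\kappa$. So $x_1f_0(x)\ge0$ on all of $\mathbb{B}$. The slabs contribute nonnegative multiples of $w$ to $\zeta$, and the caps lie in $\{|x_1|\ge1-3\beta\}$. Therefore $|\zeta^\perp|\le\varepsilon\zeta_1/2$. Finally, if $x_1\ge1-\beta/2$, then $x_1\ge b+\eta$, and so $f_0(x)-f_0(-x)\ge p(b)-q(a)=1$. It follows that
\[
\zeta_1\ge\int_{\mathbb{B}\cap\{x_1\ge1-\beta/2\}}x_1\,dx>0.
\]
This bound does not depend on $\kappa$, so the lemma holds for all large $\kappa$.
\end{proof}

\subsection{Constructing the linear map}\label{sec:T}

We can now assemble the proof.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\eqref{it:finite}$\Rightarrow$\eqref{it:linear}: Choose $\varepsilon>0$ with $\langle w_j,z_j\rangle+\varepsilon|z_j|<0$ for all $j$, and take $\eta,a,b,S,\kappa$ from Lemma~\ref{lem:ball}. Since $Y\subseteq\intr C$, there are nonzero $y_1,\dots,y_m\in C\cap\mathbb{Z}^d$ whose conic hull contains $Y$. Choose a rational $\mu>0$ with $\mu(\sqrt d+\sum_i|y_i|)<\eta$. Apply Lemma~\ref{lem:finite} to $X=\mu\mathbb{Z}^d\cap2\mathbb{B}$.

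We extend $A$ by a box spline average \cite{Box}. Let $[x]\in\mu\mathbb{Z}^d$ be obtained by rounding down each coordinate of $x$, and for $x\in\mathbb{B}$ set
\[
\widetilde A(x)\coloneqq\int_{[0,1]^m}A\bigl([x+\mu\theta_1y_1+\dots+\mu\theta_my_m]\bigr)\,d\theta.
\]
This is an average of matrices $A(x')$ with $|x'-x|<\eta$. It is nondecreasing along every segment of $\mathbb{B}$ in the direction $y_i$. Indeed, fix the variables other than $\theta_i$ and write the integrand as $F(\theta_i)$. As $\mu y_i$ lies in both the lattice and the cone, $F(\theta+1)\succeq F(\theta)$. Moving $x$ by $\sigma\mu y_i$ with $\sigma\ge0$ changes the integral in $\theta_i$ by $\int_0^\sigma(F(\theta+1)-F(\theta))\,d\theta\succeq0$.

Define the linear map
\[
T:\mathbb{R}^d\to\mathcal{L},\qquad T(y)\coloneqq\int_{\mathbb{B}}\langle x,y\rangle\,\widetilde A(x)\,dx.
\]
Pairing each $x$ with its reflection in the hyperplane $y_i^\perp$ shows that $T(y_i)\succeq0$. So $T(y)\succeq0$ for all $y\in Y$.

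Since $(P_j,Q_j)$ is not wide, there is $v\in\mathbb{F}^n$ for which $p=v^*P_jv$ and $q=v^*Q_jv$ satisfy the hypothesis of Lemma~\ref{lem:ball}. By Lemma~\ref{lem:finite}(ii), so does $f=v^*\widetilde Av$ with $w=w_j$. Hence $\langle w_j,\xi\rangle>0$ and
\[
v^*T(z_j)v=\langle\xi,z_j\rangle\le\langle w_j,\xi\rangle\bigl(\langle w_j,z_j\rangle+\varepsilon|z_j|\bigr)<0.
\]
Thus $T(z_j)\not\succeq0$. To obtain \eqref{it:linear}, add to $T$ a small positive multiple of $\ell(\cdot)A_0$, where $\ell$ is a linear functional that is positive on $\intr C$.

\eqref{it:linear}$\Rightarrow$\eqref{it:finite}: Given a finite subset of $\mathbb{R}^d$, perturb it as in Lemma~\ref{lem:strict}, with $e$ in place of $A_0$. Its order is unchanged, and every difference of two distinct points now lies in $\intr C$ or outside $C$. Applying \eqref{it:linear} to these differences gives an embedding.

Lastly, suppose that \eqref{it:linear} holds and $\mathcal{L}\cap\mathbb{S}^n_+$ is homogeneous. Exhaust $\mathbb{Q}^d\cap\intr C$ and $\mathbb{Q}^d\setminus C$ by increasing finite sets $Y_i\ni e$ and $Z_i$, and let $T_i$ be the corresponding maps. After composing with automorphisms of the cone, we may assume that $T_i(e)=A_0$. For rational $x$ there is an integer $c$ with $ce\pm x\in\intr C$, so $-cA_0\preceq T_i(x)\preceq cA_0$ for large $i$. Hence a subsequence converges to a linear map $T$. It is positive semidefinite on $C$, and positive definite on $\intr C$ because $T(e)=A_0$. If $x\notin C$, choose a rational $z\in x+\intr C$ and a rational $\sigma>0$ with $z+\sigma e\notin C$. Then $T_i(z)+\sigma A_0\not\succeq0$ for large $i$, so $T(z)+\sigma A_0$ is not positive definite and $T(z)\not\succeq0$. As $T(x)\preceq T(z)$, we get $T(x)\not\succeq0$. Therefore $C=\{x : T(x)\succeq0\}$.
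\end{proof}

\end{document}
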